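# Pointer Race Freedom under Weak Memory: A Guarantee and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haziza, Holík, Meyer, and Wolff showed that a sequentially consistent program may be verified as if malloc never reused an address, provided that no pointer race is found under this very assumption. We study whether this reduction survives weak memory. Our programs have opaque pointers that are compared only in branches, a malloc that initializes its cell, and a free that counts as a write. We prove three results.

(1) The reduction holds for two classes of dependency-preserving memory models. They include x86-TSO, ARMv8, RISC-V, and Power with word-sized accesses, and RC11 without SC and non-atomic accesses. A variant tolerates comparisons of dangling pointers.

(2) The class containing ARMv8 and RISC-V requires four kinds of dependencies, and none can be omitted. In particular, it is not enough to forbid cycles of dependencies and reads-from edges.

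(3) The reduction fails for every semantics that admits sequentially consistent behavior and validates reusing a freed cell, hoisting a store out of a branch, and reordering independent relaxed accesses. We give a program that can fail in every such semantics, although with fresh addresses it never executes a free, whatever consistency axioms are imposed.

## 1 Introduction

Language definitions and verification tools like to treat every allocation as a new object. Machines reuse addresses. Haziza et al. [6] related these two views, which they call the garbage-collected and the memory-managed semantics. They identified *pointer races*, uses of a pointer whose cell has been freed, as the source of the difference. Their *guarantee* says that the two semantics agree on race-free programs. Their *checking theorem* says that race freedom can be established in the garbage-collected semantics. Together, the theorems remove address reuse from verification.

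These results, and their later refinements [13, 14], assume sequential consistency (SC). The lock-free code they target runs on weak memory, after passing through an optimizing compiler. The assumption matters. The checking theorem is proved by taking a shortest racy computation and replaying it with fresh addresses. On ARMv8, RISC-V, and Power, a store may become visible before an earlier load of its thread has been performed. A race can then influence instructions that precede it in the program, so there need not be a race-free past to replay. A race might even cause itself.

**Example 1.** In the following program N, all memory accesses are relaxed atomics. Initially, the register p points to a cell c, the shared variable Y points to another cell, and all data fields are 0.

```
Thread 1                                        Thread 2
r := p.d;                                       s := Y;
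if r = 0 then Y := p                            s.d := 1
else { free(p); q := malloc; Y := q; fail }
```

With fresh addresses, the else branch is dead. If it were taken, c would never be published, so nobody could have written 1 to c.d. This argument assumes nothing about the order of memory accesses.

Now let the allocation reuse the address of c. Both branches then store the same address to Y, and a compiler can move the store in front of the conditional. The store no longer depends on the load, so the processor may perform it first. Thread 2 writes 1, Thread 1 reads it, and the program fails. No dangling pointer is dereferenced, compared, or even copied anywhere in the text of N. ∎

The example combines load buffering with the removal of a dependency. Our main theorem shows that load buffering alone does no harm. The proof selects a race by the time at which it is determined, and keeps the part of the execution that is committed at that time. This part has holes, instructions that were overtaken by later stores. We show how to re-execute the holes with fresh addresses without losing the race.

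**Contributions.** We write ⟦P⟧mm and ⟦P⟧gc for the memory-managed and the garbage-collected semantics of a program P. The results concern the language of Section 2: pointers are opaque and compared only in branches, malloc initializes all fields, and free writes to them. An allocator that passes an address to another thread must order the free before the allocation. Reuse within a thread needs no fence.

(1) For the two classes of dependency-preserving models in Section 2, which cover the models listed in the abstract, we define pointer race freedom (PRF) and prove the following.

- (1.1) If ⟦P⟧mm is PRF, then ⟦P⟧mm and ⟦P⟧gc have the same traces.
- (1.2) ⟦P⟧mm is PRF if and only if ⟦P⟧gc is PRF.
- (1.3) Programs that compare dangling pointers, but have no racy accesses, can be verified in a semantics that reuses addresses without reusing storage.

(2) Result (1.2) fails if any of the four dependency conditions on the first class is omitted.

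(3) No semantics that contains SC and validates the three rewrites behind Example 1 can be reduced to a garbage-collected one, as long as the latter deems N race free and lets loads return only values stored to their own cell.

**Related Work.** We take the problem, and its division into a guarantee and a checking theorem, from [6], which follows the data race freedom guarantee [1]. Meyer and Wolff extend the theory to hazard pointers and epochs. They reduce verification to the reuse of one address [13] and, with a type system, to garbage collection [14]. These works are for SC. We know of no earlier reduction for a model with load buffering.

Processing an execution along its dependencies is an established technique in compilation proofs [16] and in model checking [9]. The latter also extends executions by events that are last in coherence order, as we do in Appendix B. Our proofs must additionally split one location into several, which changes the stores that loads can read.

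Allocation is known to be delicate in language-level models. Lochbihler [11] shows that the Java model can confuse objects when allocations in different branches receive the same address. Goldblatt [5] discusses conflicts between pointer provenance and relaxed atomics, and McKenney et al. [12] survey algorithms that use pointers after a free. Symbolic MRD [18] is a model without thin-air behavior that supports dynamic memory and optimizations based on undefined behavior. Kissig et al. [8] use it to study use-after-free, in a semantics that permits reuse.

Theorem 5 is in the tradition of the counterexamples of Vafeiadis et al. [20] and of Batty et al. [4]. The latter show that no condition on single candidate executions separates wanted from thin-air behavior. In Example 1, the optimized behavior is not a garbage-collected candidate execution at all. No way of selecting among candidates can account for it, including selection based on several executions, as in [7].

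## 2 Heap-manipulating Programs on Weak Memory

**Syntax.** A program is a set of threads, which are while-programs. Threads have data registers r, s, … and pointer registers p, q, …, and they share variables X, Y, …. All start as 0 or null. Cells have fields f from a fixed, finite, non-empty set. With v a register of the appropriate type, the commands are

```
ℓ    ::= X | p.f
cond ::= r = s | p = q | ¬cond
com  ::= r := op(r1,…,rk) | p := q | p := null | assert cond
       | v := ℓ | ℓ := v | p := malloc | free(p) | fence
```

Operations are total. As in [6], a control location that offers an assertion also offers its complement, and commands that dereference null are not enabled. Fences come in several kinds, and accesses may carry annotations such as release or acquire. A read-modify-write is an *exclusive pair*: a load and a store to the same place, separated only by register assignments and assertions. A compare-and-swap is an exclusive pair with an assertion in the middle.

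**Semantics.** A pointer value is null or a *cell*, an abstract name. Every allocation creates its own cell. A *placement* α maps cells to non-null addresses, and assertions compare pointers by address.

A *trace* of a thread is a finite sequence of events that follows its control flow, records the values read and written, and satisfies its assertions. A trace may stop at any event. Each command yields one event, with two exceptions:

- A malloc yields an *allocation event*, followed by an *initial store* of 0 or null to every field of the new cell.
- A free yields a *final store* to every field of its argument.

Loads and stores are *accesses*. An access to field f of cell c has the *slot* c.f and the *location* α(c).f. A shared variable is its own slot and location. We write po for program order and po-loc for its restriction to accesses of one location.

An *execution* consists of a trace for each thread, with finitely many events overall, a placement, and two orders. The *coherence order* ⊏ totally orders the accesses of each location and contains po-loc. The total order < on all events is constrained by the memory model.

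The *writer* of a load is the last store before it in ⊏, if there is one. Cell c *precedes* cell c′ if every slot of c has a final store that is before the allocation of c′ in po or in <. Executions satisfy three conditions.

- **(Read)** A load returns the value of its writer. A load from a shared variable without a writer returns the initial value. A heap load whose writer is missing or final returns an arbitrary value.
- **(Atom)** No store lies between the halves of an exclusive pair in ⊏.
- **(Alloc)** If two distinct allocated cells have the same address, then one of them, c, precedes the other, c′. The final stores that show this are before the initial stores of c′ in ⊏, wherever both exist and have the same location.

We call these final stores the *witnesses* for c′. They need not be before the allocation in < if they belong to the allocating thread. This admits thread-local reuse without fences.

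Fix a memory model. The **memory-managed semantics** ⟦P⟧mm is the set of consistent executions of P. The **garbage-collected semantics** ⟦P⟧gc is the subset in which α is injective. The **separated semantics** ⟦P⟧sep is defined like ⟦P⟧mm, except that every slot is its own location. There, reuse affects comparisons but not the contents of memory.

**Memory Models.** Loads and allocation events are *producers*. The *origins* of a register are the producers from which its current value was computed by register assignments. For a store w, let data(w) be the origins of the stored register. This set is empty for initial and final stores.

The *guards* grd(e) of an event e are the origins of all registers that are tested or dereferenced by e or by an event po-before e. Initial stores dereference the result of their malloc, and final stores dereference the argument of their free. Guard sets grow along po. If we change the values of producers outside grd(e), the thread can still follow the same path up to e, and it accesses the same slots.

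A subrelation of po is *static* if membership of a pair depends only on the commands that the thread has executed up to the later event.

**Definition 1 (Global Model).** A global model is given by a static relation ppo and by static sets fwd(w,r), for stores w and po-later loads r. Each element of fwd(w,r) is w, a ppo-predecessor of w, or a member of data(w). An execution is consistent if:

- **(G1)** e ⊏ w implies e < w for every store w.
- **(G2)** ppo is contained in <.
- **(G3)** Let w be the writer of r. If they are in different threads, then w < r. Otherwise, all of fwd(w,r) is before r in <.

The model is *dependency-preserving* if the following hold for every store w.

- **(D1)** The members of data(w) are ppo-before w.
- **(D2)** The origins of every assertion po-before w are ppo-before w.
- **(D3)** The origins of every pointer dereferenced by w, or po-before w, are ppo-before w.
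- **(D4)** data(w) ⊆ fwd(w,r) for every po-later load r.

Conditions (D2) and (D3) put grd(w) before w in <. Loads may be speculated freely.

The second class allows a store to reach different threads at different times. The *graph* of an execution has the edges po-loc, static edges, and the usual communication edges: rf from a writer to its load, co from a store to ⊏-later stores, and fr from a load to ⊏-later stores.

**Definition 2 (Commit Model).** A commit model is given by a static relation cmt and a set of constraints. Each constraint requires a relation to be acyclic or irreflexive. The relation is built from rf, co, fr, po-loc, and static subrelations of cmt. The permitted operations are union, intersection, composition, least fixed points, and restriction by event kind or by whether the threads agree. An execution is consistent if its graph satisfies the constraints and < contains cmt ∪ po-loc ∪ rf.

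The model is *dependency-preserving* if cmt relates

- grd(e) to e, for every event e,
- data(w) to w, for every store w, and
- every assertion and every exclusive store to all po-later events.

SC, x86-TSO, ARMv8, and RISC-V are dependency-preserving global models. Power, and RC11 without SC and non-atomic accesses, are dependency-preserving commit models. Appendix A verifies this and states our convention for exclusive pairs on Power. In Sections 3 and 4, the model is any dependency-preserving model of either class.

## 3 Pointer Race Freedom

On weak memory, the time of a free has no obvious meaning for other threads. We define racy accesses through the coherence order, which every model provides. In particular, we do not require accesses to be synchronized with the free by release and acquire.

### 3.1 PRF Guarantee

**Definition 3 (Pointer Race).** An access to a heap slot is *early* unless it is the initial store of that slot or follows this store in ⊏. It is *late* if it follows a final store of that slot in ⊏. An **access race** is an early or late access. A **comparison race** is an assertion on two distinct cells, one of which precedes the other. A set of executions is **pointer race free (PRF)** if it contains neither kind of race.

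As in [6], copying a dangling pointer is not a race.

**Theorem 1 (PRF Guarantee).** *In a dependency-preserving model, if ⟦P⟧mm is PRF, then ⟦P⟧mm and ⟦P⟧gc have the same traces.*

Here and below, the traces of an execution are taken together, as one family. They record cells rather than addresses. The proof concentrates on the events at which reuse can be observed.

**Definition 4 (Divergence).** In an execution of ⟦P⟧mm, a heap load is *divergent* if its writer is missing, is final, or has a different slot. An assertion is *divergent* if it compares distinct cells with the same address.

**Lemma 1.** *If τ ∈ ⟦P⟧mm has no divergent load, then some execution in ⟦P⟧sep has the same traces and races. If τ has no divergent event, the same holds for ⟦P⟧gc.*

*Proof.* Restrict ⊏ to pairs with the same slot. Every load keeps its writer. Hence (Read), (Atom), (Alloc), and (G1)–(G3) are preserved. The graph only loses edges, and the constraints of a commit model are monotone in the edges. If no assertion is divergent, an injective placement satisfies the same assertions. Races depend only on the traces, on <, and on ⊏ within slots. ∎

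The next lemma finds a race behind every divergent load. It applies to parts of an execution. For a set F of events, *early in F* and *late in F* refer to ⊏ restricted to F.

**Lemma 2.** *Let z be a divergent load of τ ∈ ⟦P⟧mm. Let F contain z and its writer w, if there is one. Suppose that whenever F contains the initial store of a slot c.f, it contains the witnesses for c at field f. Then z or w is early or late in F.*

*Proof.* If z has no writer, it is early. If w is a final store to the slot of z, then z is late. Otherwise, z has slot c.f and w has slot c′.f, where c ≠ c′ share an address.

Suppose that neither is early in F. Then F contains the initial stores i of c.f and i′ of c′.f, with i ⊏ z and i′ ⊑ w ⊏ z. Since w is the last store before z and w ≠ i, we also have i ⊏ w. Now apply (Alloc). If c is the earlier cell, a witness to c.f lies before i′, so z is late. If c′ is the earlier cell, a witness to c′.f lies before i, so w is late. In both cases the witness is in F. ∎

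### 3.2 Checking PRF

**Theorem 2 (Checking PRF).** *In a dependency-preserving model, ⟦P⟧mm is PRF if and only if ⟦P⟧gc is PRF.*

Both theorems follow from Part (a) of the next proposition. Part (b) is used in Section 4.

**Proposition 1.** *Consider a dependency-preserving model and τ ∈ ⟦P⟧mm.*

*(a) If τ has a divergent event, then ⟦P⟧gc has a race.*

*(b) If τ has a divergent load, then ⟦P⟧sep has an access race.*

*Proof of Theorems 1 and 2.* We have ⟦P⟧gc ⊆ ⟦P⟧mm, so PRF carries over from ⟦P⟧mm to ⟦P⟧gc. Suppose that ⟦P⟧gc is PRF. By Proposition 1(a), no τ ∈ ⟦P⟧mm has a divergent event. By Lemma 1, τ has the traces and races of a garbage-collected execution. Hence ⟦P⟧mm is PRF and has no further traces. ∎

We prove the proposition here for global models, and in Appendix B for commit models. Global models are the harder case, because a load can take its value from a store of its own thread that comes much later in <. Call a load *forwarded* if its writer is in the same thread. A divergent forwarded load must be caught as soon as its guards are known, even if it has not been performed yet.

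*Proof of Proposition 1 for global models.* We treat both parts together. For (b), only loads count as divergent.

**Step 1: choosing the event.** For a divergent event e, define

- T(e) = grd(e), if e is an assertion or a forwarded load, and
- T(e) = grd(e) ∪ {e}, otherwise.

The set T(e) is non-empty because e uses a non-null pointer. The *time* of e is the <-maximum of T(e). It is a producer in the thread of e.

Let x be the least time of a divergent event. All divergent events with time x belong to one thread. Let z be the first of them in po. Define

- D, the set of events e ≤ x;
- E, the smallest po-downward closed set that contains z and all stores in D;
- K, the set of producers in D ∩ E other than z.

The new execution will have the events E, and the producers in K will keep their values. We need four facts.

*(F1) Either z is the last event of its thread in E, or z = x.* If z is not last, it is po-before a store w ∈ D. Then grd(z) ⊆ grd(w), and all these events are before w ≤ x. So x ∉ grd(z), which leaves x = z. In particular, an assertion or a forwarded load z is always last, since then x ∈ grd(z).

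*(F2) For every e ∈ E, we have grd(e) ⊆ K.* The set grd(e) is contained in grd(z) or in grd(w) for a store w ∈ D. It therefore lies in D, and it lies in E by downward closure. If it contained z, then z would not be last, so z = x by (F1). But then x ∈ grd(w) for a store w ∈ D, which gives x < w ≤ x.

*(F3) No divergent e ∈ E \ {z} has T(e) ⊆ D.* Such an e would have time x, and so be po-after z. Then z = x by (F1). Hence z ∈ T(e) ⊆ grd(e) ∪ {e}, contrary to (F2).

By (F2) and (F3), no load in K is divergent. Neither is any forwarded load or assertion in E \ {z}.

*(F4) If the allocation of a cell is in E, so are all witnesses for that cell.* An allocation event is not the last event of its thread in E. It is a guard of the initial store that follows it, so it lies in D by (F2). A witness is therefore po-before an event of E, or is a store in D.

**Step 2: restricting the orders.** Restrict < to E, and restrict ⊏ to pairs in E with the same slot. From now on, slots are locations. Conditions (Atom), (G1), and (G2) are inherited, and (Alloc) holds by (F4).

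Writers may change, so we must check (G3). Consider a load r ∈ E with new writer w′. Then r had a writer w in τ, and w′ ⊑ w.

- If w is in another thread than r, then w′ ≤ w < r by (G1) and (G3) in τ. If w′ is in the thread of r, then the members of fwd(w′,r) are at most w′, by (G2) and (D1). So (G3) holds for r.
- If w is in the thread of r and r ≠ z, then r is not divergent. So w has the slot of r, and w ∈ E by downward closure. Hence w′ = w, and (G3) is inherited.

The only case left open is that of a forwarded load z.

**Step 3: keeping a race.** Suppose first that z is a load. Its writer, if any, is in E: it is po-before z, or it is before z in < and z ∈ D. By (F4) and Lemma 2, some access is early or late in E. If z is not forwarded, nothing more is needed.

If z is forwarded, it is last in its thread by (F1). We restore (G3) as follows.

- If an access other than z is early or late in E, delete z. This preserves that race.
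- Otherwise, if z is early, leave it in place. Any store to its slot before it would be early too. So z has no writer, and (G3) is vacuous.
- Otherwise z is late. Move it to the end of ⊏ and of <. It stays late and satisfies (G3). No condition requires z to be before another event, because z is last in both po and ⊏.

Suppose now that z is an assertion, which happens only in Part (a). It is last in its thread. Replace it by its complement, and move it to the end of <. Step 4 shows that this is a race.

**Step 4: recomputing values.** Keep the cell of every allocation event, and assign values to loads in the order <. A load whose writer is missing or final gets 0 or null. Any other load r gets the value of its writer w. This value is a function of the values of data(w). These producers are before r, by (G3) together with (D1) or (D4). Hence the assignment is well defined and satisfies (Read).

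We show by induction on < that every producer in K keeps its value from τ. This is clear for allocations. A load r ∈ K is not divergent. If it has no writer in τ, it reads the initial value of a shared variable in both executions. Otherwise, its writer w is not final and has the same slot. The store w is in E, being po-before r or in D, so it is still the writer of r.

The members of data(w) lie in E and are before r ≤ x. None of them is z, by (F1). So data(w) ⊆ K, and the induction hypothesis applies. The same induction shows that every cell returned by a producer in K is allocated in K.

By (F2), all guards keep their values. The threads thus execute the same commands on the same slots, as assumed in Step 2. In Part (b), keep the placement. All assertions still hold, and we have an execution in ⟦P⟧sep with an access race.

In Part (a), choose an injective placement. The assertions other than z are not divergent, so they still hold. If z is a load, we have an access race in ⟦P⟧gc. If z was an assertion, it compared distinct cells that had the same address, so its complement holds now. Both cells are allocated in K. By (Alloc) in τ and by (F4), one precedes the other in the new execution. This is a comparison race in ⟦P⟧gc. ∎

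## 4 Tolerating Comparison Races

Some reclamation schemes compare dangling pointers on purpose. With hazard pointers [15], a thread reads a pointer, announces it, reads it again, and compares the two values. The first value may be dangling by then. Reuse can make the comparison succeed, so garbage collection misses behaviors of such code.

It suffices to keep the effect of reuse on comparisons. The separated semantics does this, while every allocation still receives storage of its own.

**Theorem 3 (Guarantee with Comparison Races).** *In a dependency-preserving model, suppose that ⟦P⟧sep has no access race. Then ⟦P⟧mm has no access race, and all traces of ⟦P⟧mm are traces of ⟦P⟧sep.*

*Proof.* By Proposition 1(b), no execution in ⟦P⟧mm has a divergent load. Apply Lemma 1. ∎

A successful comparison does not revive a dangling pointer in our semantics. In the hazard pointer pattern, the thread must therefore dereference the value it read second. Theorem 3 does not cover optimistic reads of freed cells, which the strong pointer race freedom of [6] allows under SC.

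## 5 Limits of the Guarantee

### 5.1 No Dependency Can Be Omitted

For i = 1, …, 4, let Mᵢ be the global model whose ppo and fwd contain exactly what the three conditions other than (Di) require.

**Theorem 4.** *For each i, there is a loop-free program P with two threads such that, in Mᵢ, ⟦P⟧gc is PRF and ⟦P⟧mm is not. For i = 3, this remains true if ppo also relates the origins of every dereferenced pointer to the dereferencing access.*

*Proof.* Thread 1 is

```
p := malloc; free(p); q := malloc;
r := X; assert r = 1; assert p = q; Y := 1
```

For i = 3, the variable Y and the registers s and u below hold pointers, and the last command of Thread 1 is Y := q. Complementary assertions end the thread. Thread 2 is given in the table.

| i | Thread 2 | Delayed events |
|---|---|---|
| 1 | `s := Y; X := s` | `s := Y` |
| 2 | `s := Y; assert s = 1; X := 1` | `s := Y` and the assertion |
| 3 | `u := malloc; Y := u; s := Y; s.d := 1; t := u.d; assert t = 0; X := 1` | `s := Y` and `s.d := 1` |
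| 4 | `s := Y; Z := s; t := Z; X := t` | `s := Y` and `Z := s` |

Under garbage collection, p = q is false, so Thread 1 never writes Y. For i ≠ 3, it follows that s = 0. For i = 3, coherence forces s = u and then t = 1. In every case, 1 is never stored to X, so the pointer comparison is never reached. Each cell is accessed only by the thread that allocated it, and no access is early or late. Hence ⟦P⟧gc is PRF.

For ⟦P⟧mm, give the two cells of Thread 1 the same address. Let < list the events of Thread 2 that are not delayed, then all of Thread 1, and then the delayed events. Each part is in program order. Let ⊏ follow <, except that for i = 4 the load of Z is forwarded from the store to Z.

Then r reads 1 from Thread 2, and s reads the store of Thread 1. For i = 3, the store s.d := 1 goes to the cell of q, so t reads 0. The only ordering from Definition 1 that this execution violates is one required by (Di). For i = 3, it is the edge from s := Y to X := 1. So the execution is consistent in Mᵢ, and p = q is a comparison race. ∎

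For i = 3, there is no cycle of address, data, and control dependencies with rf. Thread 2 merely speculates that two pointers differ. This speculation enables the race, and the race makes the speculation correct. The usual axiom against thin-air values is thus too weak for Theorem 2.

### 5.2 Optimizations Defeat Every Garbage-Collected Model

We now drop all assumptions on the memory model. A **garbage-collected candidate** is a family of traces under an injective placement in which every load returns the initial value of its slot, or the value of some non-final store to that slot in these traces. No order is required, and thin-air cycles are allowed.

Consider the following rewrites, where init(p) stores 0 or null to all fields of p by relaxed stores.

- **(Reuse)** Replace `free(p); q := malloc; C` by `init(p); C[p/q]`, where C is the rest of the thread and assigns neither p nor q.
- **(Hoist)** Replace `if b then {w; C1} else {w; C2}` by `w; if b then C1 else C2`, where w is a relaxed store.
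- **(Swap)** Exchange a relaxed heap access with a directly following relaxed store to a shared variable, unless the store uses a register that the access loads.

(Reuse) is the effect of reuse analysis [17], and of letting two objects with disjoint lifetimes share a stack slot.

**Theorem 5 (No Guarantee under Optimization).** *Let S be any semantics with the following properties.*

*(i) A program that can reach* `fail` *under SC can reach it under S.*

*(ii) If the result of (Reuse), (Hoist), or (Swap) can reach* `fail` *under S, so can the original program.*

*Then the program N of Example 1 can reach* `fail` *under S. Yet no garbage-collected candidate of N executes a free, a malloc, a pointer comparison, or* `fail`*.*

*Proof.* Consider a candidate, and suppose that r ≠ 0. The only store that can supply this value is s.d := 1, so s is the cell c. The initial value of Y is not c, and a newly allocated cell is not c either. So Thread 1 executes Y := p, which requires r = 0. This is a contradiction. Hence no candidate enters the else branch.

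For the first claim, rewrite Thread 1. (Reuse) turns the else branch into `init(p); Y := p; fail`. Repeated use of (Swap) moves Y := p to the front of that branch. (Hoist) moves it in front of the conditional, and one more (Swap) yields

```
Y := p; r := p.d; if r = 0 then skip else { init(p); fail }
```

Under SC, run the first store, then Thread 2, and then the rest of Thread 1. This reaches `fail`. By (i) and repeated use of (ii), so does N under S. ∎

To keep a guarantee for such a semantics, one has two options. One can call N racy, although its garbage-collected executions only make atomic accesses to two cells that are never freed. Or one can let a garbage-collected load return a value that was never stored to its cell.

Fences inside the allocator would block the derivation above, but they do not solve the problem. Let Thread 1 execute `free(p); q := malloc`, with any fences, before Thread 2 is started. Let it continue with

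```
r := q.d; if r = 0 then Y := q else { Y := p; fail }
```

As before, no candidate enters the else branch, so the dangling pointer p is never used. After (Reuse), both branches store p. Then (Hoist) and (Swap) make `fail` reachable without moving anything across the allocator.

Theorem 5 concerns what the rewrites permit. We do not claim that a particular compiler performs this sequence.

## 6 Conclusion

We have shown that address reuse can be ignored on dependency-preserving weak memory, provided the program has no pointer race with fresh addresses. The result assumes opaque pointers that are compared in branches, an initializing malloc, and a free that counts as a write. It covers hardware with load buffering, where the shortest-race argument does not apply. For global models, each of the four dependency conditions is needed.

The reduction breaks down if an optimizer can see that two objects share an address and use this to remove a dependency. Thus addresses may be assigned to a race-free program after it has been optimized, but in general not before. Optimistic reads of freed cells on weak memory remain open.

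## References

1. S. Adve and M. Hill. A unified formalization of four shared-memory models. IEEE TPDS, 1993.
2. J. Alglave, W. Deacon, R. Grisenthwaite, A. Hacquard, and L. Maranget. Armed cats: Formal concurrency modelling at Arm. TOPLAS, 2021.
3. J. Alglave, L. Maranget, and M. Tautschnig. Herding cats: Modelling, simulation, testing, and data mining for weak memory. TOPLAS, 2014.
4. M. Batty, K. Memarian, K. Nienhuis, J. Pichon-Pharabod, and P. Sewell. The problem of programming language concurrency semantics. ESOP, 2015.
5. D. Goldblatt. Provenance and concurrency. WG21 paper P3292R0, 2024.
6. F. Haziza, L. Holík, R. Meyer, and S. Wolff. Pointer race freedom. VMCAI, 2016. arXiv:1511.00184.
7. J. Kang, C.-K. Hur, O. Lahav, V. Vafeiadis, and D. Dreyer. A promising semantics for relaxed-memory concurrency. POPL, 2017.
8. C. Kissig, J. Richards, and M. Batty. Episodic loops: Finitary event structures and operational semantics for C11 programs with retries. arXiv:2609.34646, 2026.
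9. M. Kokologiannakis and V. Vafeiadis. HMC: Model checking for hardware memory models. ASPLOS, 2020.
10. O. Lahav, V. Vafeiadis, J. Kang, C.-K. Hur, and D. Dreyer. Repairing sequential consistency in C/C++11. PLDI, 2017.
11. A. Lochbihler. Making the Java memory model safe. TOPLAS, 2013.
12. P. McKenney et al. Pointer lifetime-end zap and provenance, too. WG21 paper P1726R5, 2021.
13. R. Meyer and S. Wolff. Decoupling lock-free data structures from memory reclamation for static analysis. POPL, 2019.
14. R. Meyer and S. Wolff. Pointer life cycle types for lock-free data structures with memory reclamation. POPL, 2020.
15. M. Michael. Hazard pointers: Safe memory reclamation for lock-free objects. IEEE TPDS, 2004.
16. A. Podkopaev, O. Lahav, and V. Vafeiadis. Bridging the gap between programming languages and hardware weak memory models. POPL, 2019.
17. A. Reinking, N. Xie, L. de Moura, and D. Leijen. Perceus: Garbage free reference counting with reuse. PLDI, 2021.
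18. J. Richards, D. Wright, S. Cooksey, and M. Batty. Symbolic MRD: Dynamic memory, undefined behaviour, and extrinsic choice. OOPSLA, 2025.
19. The RISC-V Instruction Set Manual, Volume I: Unprivileged ISA. RVWMO chapter and appendices, 2019.
20. V. Vafeiadis, T. Balabonski, S. Chakraborty, R. Morisset, and F. Zappa Nardelli. Common compiler optimisations are invalid in the C11 memory model and what we can do about it. POPL, 2015.

## A Missing Details

We check that the named models belong to our classes. All accesses are word-sized. Each model implies that po-loc ∪ rf ∪ co ∪ fr is acyclic and that exclusive pairs are atomic. This is equivalent to the existence of an order ⊏ that satisfies (Atom). The published models have no allocation events. We add them as origins of dependencies. We write rfe for rf between different threads.

**SC and x86-TSO.** For SC, take ppo = po. For TSO, drop the pairs from a store to a load, unless a fence or a read-modify-write enforces them [3]. In both cases, take fwd(w,r) = data(w).

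**ARMv8 and RISC-V.** The remaining axiom of these models [2, 19] requires acyclicity of the union of rfe, co, fr, and a preserved part of po. We take < to be a linear extension. The preserved edges are of four kinds.

- Edges due to dependencies, fences, and annotations are static. They form ppo and include (D1)–(D3).
- Edges into a store from an earlier access of the same location follow from (G1).
- RISC-V orders two loads of one location that have different writers and no store to that location between them in po. The second writer is then in another thread and follows the first load in ⊏. So the edge follows from (G1) and (G3).
- The other edges lead to a load r that is forwarded from a store w. They start at the address or data origins of w, or at the exclusive pair of w. They form fwd(w,r) and include (D4).

ARMv8 imposes the last kind of edge whenever w is the latest po-earlier store to the location of r. If r is not forwarded, its writer follows w in ⊏, so (G1)–(G3) already imply the edge.

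**RC11.** Take cmt = po. The existence of < is the acyclicity of po ∪ rf. Without SC and non-atomic accesses, the remaining axioms of [10] are the irreflexivity of hb ∪ hb;eco and the acyclicity of hb ∪ hb;eco;hb on SC fences. The relations hb and eco are built with the operations of Definition 2.

**Power.** We use the model of [3] with the fences sync, lwsync, and isync. An exclusive store is followed by a branch on its success. We take this branch to make all later accesses control dependent on the exclusive load and on the origins of the stored value (cf. [16]).

The axioms of the model have the form of Definition 2. One of them requires a relation hb ⊇ rfe to be acyclic. A load is hb-before a po-later store if a sync or lwsync lies between them, or if they are connected by a path in

cc₀ = addr ∪ data ∪ ctrl ∪ (addr;po) ∪ po-loc.

Let cmt be the transitive closure of the edges required in Definition 2, the exclusive pairs, and all pairs separated by a sync or lwsync. It contains the static relations of the model. It remains to show that cmt ∪ po-loc ∪ rf is acyclic in every Power execution.

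A cycle would alternate between rfe edges and paths within a thread that lead from a load to a store. It suffices to put the ends of each such path in hb. If a sync or lwsync lies between them, we are done. Otherwise, expand the path into generating edges. An inner assertion or allocation event can be skipped, because its predecessor is also related to its successor. Other events that are not accesses have no outgoing edges.

The only edges left outside cc₀ lead from an exclusive store w to a later access e. Consider the predecessor of w on the path. If it is a guard of w or an exclusive store, it is related to e directly. If it is in data(w) or is the exclusive load, it has a ctrl edge to e. Otherwise it is po-loc-before the exclusive load, and we route the path through that load. Each step removes an edge outside cc₀. So the ends of the path are in hb, and the cycle would contradict the acyclicity of hb.

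## B Proofs in Section 3

*Proof of Proposition 1 for commit models.* The constraints of a commit model have two closure properties. They are preserved when events or edges are deleted, because all operations are monotone. They are also preserved when we add a *sink*, an event without outgoing edges. Indeed, every pair in a derived relation is witnessed by non-empty paths, and a sink can occur only at the end of a path. We apply the constraints also to sets of events that are not po-downward closed.

As before, only loads count as divergent in Part (b). Let z be the first divergent event in <, and let D be the set of events before z. Let E be the po-downward closure of D ∪ {z}. Call the events in E \ (D ∪ {z}) *holes*.

Each hole is po-before an event of D ∪ {z}. Dependency preservation therefore gives the following facts.

- All guards of events in E lie in D.
- All allocation events and exclusive stores in E lie in D, and so do all assertions other than z.
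- Consequently, the witnesses for every cell allocated in E lie in E.

We build an execution on E in three stages, with slots as locations.

**Stage 1.** Restrict τ to D, and restrict ⊏ to pairs with the same slot. A load in D is not divergent, and its writer is in D because rf is contained in <. So it keeps its writer. The graph is a subgraph of the graph of τ and satisfies the constraints.

**Stage 2.** If z is an assertion, postpone it. Otherwise, apply Lemma 2 to F = D ∪ {z}. Its hypothesis holds. The writer of z is in D. Moreover, consider an initial store i ∈ F and a witness at the same location. The witness is before the allocation in <, or it is po-loc-before i. In both cases it is before i in <. So some access is early or late in F.

If z is early in F and no store in D to its slot is before it in ⊏, keep the position of z. It has no writer, and the graph is again a subgraph of the graph of τ.

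Otherwise, put z last in ⊏, where it is a sink. A race remains. A racy access in D is unaffected, and a late z stays late. If z was early, then some store in D to its slot was before it, and this store is early too.

**Stage 3.** Add the holes in the order <, each at the end of ⊏ if it is an access. A hole has no outgoing communication edge when it is added. It has no static or po-loc edge to an event already present, because these edges are contained in <. So it is a sink, and ⊏ still contains po-loc.

No earlier writer changes. Early accesses stay early, and late ones stay late. Both halves of every completed exclusive pair are in D, so (Atom) is preserved. Finally, if z is an assertion, it is last in its thread, and we add its complement as a sink.

The order of insertion contains cmt ∪ po-loc ∪ rf and serves as the new order <. Condition (Alloc) holds because the witnesses are in E. Compute the values along <. Producers in D keep their values, since D is closed under writers and their data origins, and no load in D is divergent. For the same reason, every cell they return is allocated in D. All guards are in D, so the commands and slots are as assumed.

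In Part (b), keep the placement. This gives an access race in ⟦P⟧sep. In Part (a), choose an injective placement. The assertions in D are not divergent and still hold. If z is a load, we have an access race in ⟦P⟧gc. If z was an assertion, its complement holds and compares two distinct cells allocated in D. They shared an address in τ, so one precedes the other, with witnesses in E. This is a comparison race in ⟦P⟧gc. ∎
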